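# One Sample and One Sweep Suffice for Contrastive Divergence: An Analysis by Gradient Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) fits an unnormalized model by comparing the data with the output of a short Markov chain started at the data. It is often run on a single large observation, such as one network. Existing general guarantees do not cover this use, since they need many independent samples and a chain length set by the mixing rate. We remove both requirements by carrying the gradient splitting analysis of temporal difference learning over to CD. Our main result concerns binary Markov random fields with $n$ variables, $d$ parameters, and bounded order and width. From one sample, at any temperature, CD with one Gibbs sweep recovers the highest-order interactions with squared error $O(d\log n)$. On bounded-degree graphs it recovers all coefficients with the minimax optimal squared error $O(d)$. For $N$ independent samples, the same argument improves the best known rate of offline CD from $\sqrt{\log N/N}$ to $1/\sqrt N$, for every chain length.

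## 1 Introduction

Markov random fields and exponential random graph models have normalizing constants that are hard to compute. The gradient of their log-likelihood contains an expectation under the model, and estimating it by Markov chain Monte Carlo (MCMC) can take exponential time. Contrastive divergence (Hinton, 2002) avoids this cost by starting the chain at the data and stopping it after $m$ steps, often with $m=1$.

The resulting update is difficult to analyze. It need not converge to the maximum likelihood estimate (MacKay, 2001), and in general it is not a gradient (Sutskever & Tieleman, 2010). An exception is the resampling of one random site or block, where CD reduces to pseudolikelihood or composite likelihood (Hyvärinen, 2006; Asuncion et al., 2010). Yuille (2004) proved convergence under an assumed drift condition.

Earlier work on estimation from a fixed dataset falls into two settings: (i) many independent samples from a fixed model, and (ii) one sample from a large model. In the first setting, Jiang et al. (2018) took up the open question of whether CD is consistent. For exponential families they obtained a rate close to $N^{-1/3}$. Glaser et al. (2024) improved it to $\sqrt{\log N/N}$, and to $1/\sqrt N$ for the online variant that never reuses a sample. Both papers require $m$ to exceed a threshold that depends on a spectral gap.

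In the second setting, CD is used in practice for network data (Fellows, 2014; Krivitsky, 2017), but the theory mostly concerns pseudolikelihood. It covers lattice models (Comets, 1992), Ising models with one or two parameters (Chatterjee, 2007; Ghosal & Mukherjee, 2020), and random graphs with controlled dependence (Stewart & Schweinberger, 2020). The closest result is that of Dagan et al. (2021). They estimate a bounded-width Ising interaction matrix from a $d$-dimensional family with squared Frobenius error $O(d\log n)$, at any temperature. Kandiros et al. (2021) treat unknown external fields. For higher-order interactions, Daskalakis et al. (2020) and Mukherjee et al. (2022) consider models with one unknown interaction strength.

### 1.1 Motivation and Contribution

The general analyses of CD treat its update as a likelihood gradient plus a bias, and they make the bias small by running the chain longer. At low temperature the spectral gap can be exponentially small in $n$, and the required chain is then exponentially long. These analyses also rely on averaging over samples, so they say nothing when $N=1$. This leaves open whether CD is consistent when it is run with one sweep on one observation.

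**Table 1.** Squared estimation error from a fixed dataset. In the first three rows the model is fixed. In the last three the order and width are fixed. In rows four and five the error is measured on the highest-order coefficients.

| Data | Method | Chain length | Squared error |
|---|---|---|---|
| $N$ samples | CD (Jiang et al., 2018) | above a mixing threshold | $N^{-2/3+\epsilon}$ |
| $N$ samples | CD (Glaser et al., 2024) | above a mixing threshold | $\log N/N$ |
| $N$ samples | **CD, Theorem 5.4** | any $m\ge1$ | $1/N$ |
| One sample, pairwise | Pseudolikelihood (Dagan et al., 2021) | none | $d\log n$ |
| One sample, any order | **CD, Theorem 5.2(a)** | one sweep | $d\log n$ |
| One sample, any order, bounded degree | **CD, Theorem 5.2(b)** | one sweep | $d$ (optimal) |

We answer the question affirmatively, starting from the approximate gradient splitting argument of Mustafin et al. (2024). Table 1 summarizes the results. Our contributions are:

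- For any exponential family and any invariant kernel, we show that the CD update computed from one observation is an approximate gradient splitting. No mixing or reversibility is used.
- For binary Markov random fields of any fixed order, we show that one Gibbs sweep and one sample give the minimax rate up to a factor $\log n$. For bounded degree this factor disappears. To our knowledge, no estimator was known to achieve such a bound for general families beyond pairwise interactions.
- For independent samples, we remove both the threshold on $m$ and the factor $\log N$ from the best bound for offline CD.

In every setting, the requirement that the chain mixes is replaced by the weaker requirement that it moves the sufficient statistics.

## 2 Problem formulation

We consider an exponential family
$$p_\theta(dx)=\exp\big(\theta^T\phi(x)-\Lambda(\theta)\big)\,\nu_0(dx),\qquad \theta\in\Theta^+\subseteq\mathbb R^d .$$
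We observe $X\sim p_{\theta^*}$, where $\theta^*$ lies in a known compact convex set $\Theta\subseteq\Theta^+$ of Euclidean diameter at most $R$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_Q^2=u^TQu$.

For each $\theta\in\Theta^+$ we can simulate a Markov kernel $K_\theta$, measurable in $(\theta,x)$. It stands for the whole MCMC run, of whatever length. Given $x$, the CD update and its mean are
$$g=\phi(x)-\phi(X'),\quad X'\sim K_\theta(x,\cdot),\qquad\qquad \bar g_x(\theta)=\phi(x)-\int\phi(y)K_\theta(x,dy).$$

**Assumption 2.1 (Valid kernels).** For all $\theta\in\Theta^+$ we have $p_\theta K_\theta=p_\theta$, and $\phi$ is square integrable under each $K_\theta(x,\cdot)$.

The Dirichlet seminorm of a function $V$ is defined by
$$\|V\|_{\mathrm{Dir},\theta}^2=\frac12\iint\big(V(x)-V(y)\big)^2\,p_\theta(dx)K_\theta(x,dy).$$
Let $h_\theta=dp_{\theta^*}/dp_\theta$. Our analysis is built on the function
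$$f(\theta)=-2\log\Big(1-\big\|\sqrt{h_\theta}\big\|^2_{\mathrm{Dir},\theta}\Big).\tag{1}$$
It is nonnegative, and Lemma 4.1 shows that it is finite.

**Assumption 2.2 (Identifiability).** There is a deterministic matrix $Q\succ0$ with $f(\theta)\ge\|\theta-\theta^*\|_Q^2$ for all $\theta\in\Theta$.

**Assumption 2.3 (Lipschitz updates).** There is $\kappa\ge1$ with $\|\bar g_x(\theta)-\bar g_x(\theta')\|_{Q^{-1}}\le\kappa\|\theta-\theta'\|_Q$ for all $x$ and all $\theta,\theta'\in\Theta^+$.

For Markov random fields we will prove that these assumptions hold. For a failure probability $\delta\in(0,1)$, we use the notation
$$\ell=d\log(1+160\kappa)+\log(3/\delta).$$

## 3 The CD algorithm

We study the usual projected CD iteration on a fixed dataset.

> **Algorithm 1: offline CD**
>
> **Parameters:** learning rate $\alpha$ and number of iterations $T$. **Initialize** $\theta_0\in\Theta$.
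>
> **For** $t=0,\dots,T-1$:
> 1. Sample $X'_t\sim K_{\theta_t}(X,\cdot)$ with fresh randomness.
> 2. Compute $g_t=\phi(X)-\phi(X'_t)$.
> 3. Set $\theta_{t+1}=\Pi_\Theta(\theta_t+\alpha g_t)$, where $\Pi_\Theta$ is the Euclidean projection.
>
> **Return** $\theta_T$ and $\bar\theta=\frac1T\sum_{t<T}\theta_t$.

A dataset of $N$ independent samples is a special case. It is one observation $X=(X_1,\dots,X_N)$ with statistic $\sum_i\phi(X_i)$, and the kernel moves each $X_i$ independently. Algorithm 1 is then full-batch CD.

A *Gibbs sweep* resamples the variables one at a time, in a fixed order, from their conditional laws. Its mean update is not a gradient even for two spins. For $p_\theta(x)\propto\exp(\theta_1x_1+\theta_2x_1x_2)$ we get
$$\bar g_x(\theta)=\big(x_1-\tanh(\theta_1+\theta_2x_2),\ \ x_1x_2-\tanh\theta_2\big),$$
whose Jacobian is not symmetric.

## 4 Outline of the Analysis

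Temporal difference learning also follows an update that is not a gradient. Liu & Olshevsky (2021) showed that this update makes the same progress toward the solution as gradient descent on a quadratic containing a Dirichlet seminorm. They called such an update a *gradient splitting*. The underlying identity is
$$\iint V(x)V(y)\,p_\theta(dx)K_\theta(x,dy)=\int V^2dp_\theta-\|V\|^2_{\mathrm{Dir},\theta}.\tag{2}$$
It uses only *balance*: the two ends of a transition have the same law.

We borrow two further ideas from Mustafin et al. (2024). First, the function that measures the progress of the update also bounds its fluctuations. Second, on an unbalanced dataset the update remains an approximate splitting, which is enough for convergence.

Their dataset is a long trajectory and is nearly balanced. Ours is one point, drawn from a law that is not stationary for $K_\theta$. We handle this by applying (2) to $V=\sqrt{h_\theta}$, which turns it into an exponential moment. Define
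$$W=(\theta^*-\theta)^T\big(\phi(X)-\phi(X')\big),\qquad w(\theta)=\mathbb E[W\mid X]=(\theta^*-\theta)^T\bar g_X(\theta).$$

**Lemma 4.1.** Under Assumption 2.1, for every $\theta\in\Theta^+$ and $z>0$,
$$\mathbb E e^{-W}=1,\qquad \mathbb Ee^{-W/2}=e^{-f(\theta)/2},\qquad \mathbb P\big(w(\theta)\le f(\theta)-2z\big)\le e^{-z}.$$
For $N$ independent samples, $f$ is multiplied by $N$.

*Proof.* See Appendix A.

The first identity is of the kind used by Jarzynski (1997) and in annealed importance sampling (Neal, 2001). The tail bound holds even when $\phi(X)$ does not concentrate, as can happen at low temperature. The next lemma makes it uniform in $\theta$, using local nets in the manner of Le Cam (1973) and Birgé (1983).

**Lemma 4.2 (Approximate splitting).** Suppose Assumptions 2.1–2.3 hold and $\Theta^+$ contains the ball $\|\theta-\theta^*\|_Q\le\sqrt{2\ell/\kappa}$. With probability at least $1-\delta$, we have $\|\bar g_X(\theta^*)\|^2_{Q^{-1}}\le32\kappa\ell$ and
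$$w(\theta)\ge\tfrac12\|\theta-\theta^*\|_Q^2-4\ell\qquad\text{for all }\theta\in\Theta.\tag{3}$$

*Proof.* See Appendix B.

It remains to bound $f$ from below without a spectral gap. For this it suffices to look at the last stage of the MCMC run.

**Lemma 4.3.** Suppose Assumption 2.1 holds, the state space is finite, and $K_\theta$ consists of some kernel followed by a kernel $P$. Let $U=(\theta^*-\theta)^T\phi$, and let $\nu_{x,t}(y)\propto P(x,y)e^{tU(y)}$. Then
$$f(\theta)\ge\frac14\,\inf_{x,\ t\in[0,1]}\operatorname{Var}_{\nu_{x,t}}(U).$$

*Proof.* See Appendix A.

When $P$ is a Gibbs sweep, the variables under $\nu_{x,t}$ may be strongly dependent. Appendix C gives a lower bound on the variance of a polynomial that allows such dependence.

## 5 Main results

We first state a general theorem, and then treat Markov random fields and independent samples. Probabilities refer to the data. Expectations conditional on $X$ refer to the randomness of the algorithm.

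### 5.1 Convergence of CD for one observation

**Theorem 5.1.** Assume the conditions of Lemma 4.2, and let $\mathbb E[\|g\|^2\mid X]\le\sigma^2$ for all $\theta\in\Theta$. If $0<\alpha\le1/\sigma^2$ and $T\ge R^2/\alpha$, then with probability at least $1-\delta$,
$$\mathbb E\big[\|\bar\theta-\theta^*\|_Q^2\,\big|\,X\big]\le9\ell.$$

*Proof.* See Appendix B.

The Lipschitz constant enters only through its logarithm, so crude bounds on it are enough.

### 5.2 Markov random fields of any order

Let $x\in\{-1,1\}^n$, let $\nu_0$ be the counting measure, and write $\chi_S(x)=\prod_{i\in S}x_i$. Let $\phi_1,\dots,\phi_d$ be multilinear polynomials of degree at most $k$ with no constant term. We take their coefficient vectors to be orthonormal, which is only a choice of basis. Then
$$\theta^T\phi(x)=\sum_{S\in\mathcal M}J_S(\theta)\chi_S(x),\qquad \sum_{S\in\mathcal M}J_S(\theta)^2=\|\theta\|^2,$$
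where $\mathcal M$ lists the monomials that occur in some $\phi_a$, and $M=|\mathcal M|\le n^k$.

The model has *width* at most $\omega$ if $\sum_{S\ni i}|J_S(\theta)|\le\omega$ for all $i$ and all $\theta\in\Theta$. Any value of $\omega$ is allowed, so low temperatures are included. Let $D_S$ be the number of sets in $\mathcal M$ that contain $S$. We measure the error by
$$\mathcal L(\theta)=\sum_{S\in\mathcal M}\frac{\big(J_S(\theta)-J_S(\theta^*)\big)^2}{D_S}.$$
Every set of size $k$ has $D_S=1$. Thus $\mathcal L$ dominates the squared error of the order-$k$ coefficients, and it equals $\|\theta-\theta^*\|^2$ when all interactions have order $k$.

**Theorem 5.2.** Consider $N\ge1$ independent samples from a model of order $k$ and width at most $\omega$. Run Algorithm 1 with $m\ge1$ Gibbs sweeps, $\alpha=1/(4N^2M)$ and $T\ge16\omega^2N^2nM$.

**(a)** For any scan order, with probability at least $1-\delta$,
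$$\mathbb E[\mathcal L(\bar\theta)\mid X]\le C_k\,e^{8k^2\omega}\ \frac{d\log(2mn)+\log(1/\delta)}{N},$$
where $C_k$ depends only on $k$.

**(b)** Suppose each variable lies in at most $D$ sets of $\mathcal M$. Color the variables with at most $kD$ colors so that variables sharing a set have different colors, and scan them color by color. Then with probability at least $1-\delta$,
$$\mathbb E\big[\|\bar\theta-\theta^*\|^2\,\big|\,X\big]\le C\ \frac{d+\log(1/\delta)}{N},$$
where $C$ depends only on $k,\omega,D,m$.

*Proof.* See Appendix D.

The coloring in (b) can be found greedily. For fixed $k$ the algorithm uses polynomially many sweeps and projections. With $k=2$ and $N=1$, part (a) shows that CD matches the pseudolikelihood bound of Dagan et al. (2021). Integrating the bounds over $\delta$ gives the same rates in expectation, and a standard lower bound shows that $d/N$ cannot be improved.

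**Proposition 5.3.** For $d\le n/k$ there is a model of order $k$, width $\omega$ and $D=1$ in which every estimator satisfies
$$\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac d4\min\Big\{\omega^2,\frac1{4N}\Big\}.$$

*Proof.* See Appendix E.

### 5.3 Offline CD with independent samples

We return to general exponential families, with possibly unbounded statistics. We use the following conditions on the model and kernel for a single sample.

1. $\Theta$ lies in the interior of the natural parameter space and contains the ball of radius $\rho$ around $\theta^*$. On $\Theta$ we have $\nabla^2\Lambda\succeq\mu I$ with $\mu>0$.
2. For some $\gamma>0$, we have $\|V\|^2_{\mathrm{Dir},\theta}\ge\gamma\operatorname{Var}_{p_\theta}(V)$ for all $\theta\in\Theta$ and $V\in L^2(p_\theta)$.
3. For every $x$, the map $\bar g_x$ is $L$-Lipschitz on $\Theta$, and the covariance of $\phi$ under $K_\theta(x,\cdot)$ has trace at most $\tau^2$.

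For every chain length $m\ge1$, these follow from the setting and assumptions (A1), (A3), (A5) and (A6) of Jiang et al. (2018). Put $\lambda=2\gamma\mu/(4+\mu R^2)$. Increase $L$ if necessary so that $L\ge\lambda$, and define $\ell$ with $\kappa=L/\lambda$.

**Theorem 5.4.** Suppose Assumption 2.1 and conditions 1–3 hold, and $N\ge2\ell/(L\rho^2)$. Let $\alpha=\eta/N$ with $0<\eta\le\min\{\lambda/(4L^2),1/\tau^2\}$. With probability at least $1-\delta$, for all $T$,
$$\mathbb E\big[\|\theta_T-\theta^*\|^2\,\big|\,X\big]\le\Big(1-\frac{\eta\lambda}2\Big)^TR^2+\frac{50\,\ell}{\lambda N}.$$

*Proof.* See Appendix F.

The theorem applies to every $\delta\ge3(1+160\kappa)^de^{-NL\rho^2/2}$, and the squared error never exceeds $R^2$. Integrating over $\delta$ therefore gives mean squared error $O(1/N)$ after $O(\log N)$ passes through the data. The gap $\gamma$ affects the constants but places no restriction on $m$.

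## 6 Examples

**One network.** In the triad model of Frank & Strauss (1986), each pair $e$ of $v\ge3$ vertices carries a variable $x_e\in\{-1,1\}$. In the dense scaling the log-density is, up to a constant,
$$\beta_1\sum_ex_e+\frac{\beta_2}v\sum_{\text{two-stars}}x_ex_{e'}+\frac{\beta_3}v\sum_{\text{triangles}}x_ex_{e'}x_{e''}.$$
The width is at most $|\beta_1|+2|\beta_2|+|\beta_3|$. The values of $D_S$ for edges, two-stars and triangles are $3v-5$, $2$ and $1$. With $\Delta=\beta-\beta^*$,
$$\mathcal L=\frac{\binom v2}{3v-5}\Delta_1^2+\frac{3\binom v3}{2v^2}\Delta_2^2+\frac{\binom v3}{v^2}\Delta_3^2\ \ge\ \frac v{27}\|\Delta\|^2 .$$
On any fixed compact convex parameter set, one sweep and one graph therefore give all three parameters with squared error $O(\log v/v)$. This includes parameters for which the graph is close in cut distance to an Erdős–Rényi graph (Chatterjee & Diaconis, 2013). Consistent estimators for the model without triangles were given by Mukherjee & Xu (2023).

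**The role of the weights.** Take an Ising model on a $D$-regular graph with couplings $\beta/D$ and a uniform field $B$. Then
$$\mathcal L=\frac n{D+1}(B-B^*)^2+\frac n{2D}(\beta-\beta^*)^2,$$
so both parameters have squared error $O(D\log n/n)$. The bound gives no consistency for dense graphs. Ghosal & Mukherjee (2020) prove that joint consistent estimation is impossible on dense Erdős–Rényi graphs, so the weights $1/D_S$ cannot be dropped in general.

## 7 Conclusions

We showed that contrastive divergence learns a Markov random field from one sample with one Gibbs sweep per update, at any temperature and for interactions of any fixed order. The error is minimax optimal for bounded degree, and within a factor $\log n$ of optimal otherwise. For independent samples, offline CD attains the parametric rate with any chain length. The proofs rest on reading the CD update as an approximate gradient splitting.

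All the results assume a correctly specified model. We do not remove the factor $\log n$ for unbounded degree, and Theorem 5.2 gives no useful bound for models whose width grows quickly with $n$, such as mean-field spin glasses.

## Appendix A: Proofs of Lemmas 4.1 and 4.3

**Proof of Lemma 4.1.** Write $h=h_\theta$. It is positive, and $W=\log h(X)-\log h(X')$ because the normalizing constants cancel. The pair $(X,X')$ has law $h(x)p_\theta(dx)K_\theta(x,dy)$. By invariance,
$$\mathbb Ee^{-W}=\iint h(y)\,p_\theta(dx)K_\theta(x,dy)=\int h\,dp_\theta=1 .$$
Identity (2) follows by expanding the square in the seminorm. With $V=\sqrt h$ it gives
$$0<\mathbb Ee^{-W/2}=\iint\sqrt{h(x)h(y)}\,p_\theta(dx)K_\theta(x,dy)=1-\|\sqrt h\|^2_{\mathrm{Dir},\theta}=e^{-f(\theta)/2}.$$
The conditional Jensen inequality gives $\mathbb Ee^{(f(\theta)-w(\theta))/2}\le1$, and Markov's inequality gives the tail bound. For $N$ samples, $W$ is a sum of $N$ independent copies, so $\mathbb Ee^{-W/2}$ is raised to the power $N$. ∎

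**Proof of Lemma 4.3.** Let $s^2$ be the infimum in the statement, and put $\Gamma_x(t)=\log\sum_yP(x,y)e^{tU(y)}$. Then $\Gamma_x(0)=0$ and $\Gamma_x''(t)=\operatorname{Var}_{\nu_{x,t}}(U)$. Hence
$$\Gamma_x(1)-2\Gamma_x(\tfrac12)=\int_0^1\min(t,1-t)\,\Gamma_x''(t)\,dt\ge s^2/4 .$$
Let $Y$ be the state just before $P$ is applied. Since $-W=U(X')-U(X)$,
$$\mathbb E[e^{-W/2}\mid X,Y]=e^{\Gamma_Y(1/2)-U(X)/2}\le e^{-s^2/8}\,\mathbb E[e^{-W}\mid X,Y]^{1/2}.$$
Take expectations, and use Jensen's inequality and $\mathbb Ee^{-W}=1$. This gives $e^{-f(\theta)/2}\le e^{-s^2/8}$. ∎

## Appendix B: Proofs of Lemma 4.2 and Theorem 5.1

**Proof of Lemma 4.2.** Replacing $\theta$ by $Q^{1/2}\theta$ and $\phi$ by $Q^{-1/2}\phi$ changes neither $w$ nor $f$, so we may take $Q=I$. Write $u=\theta^*-\theta$ and $\bar g=\bar g_X$.

**Step B.1.** We first bound the update at $\theta^*$. Let $s=\sqrt{2\ell/\kappa}$, and let $v$ be a unit vector. By Assumption 2.3,
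$$w(\theta^*+sv)\le-s\,v^T\bar g(\theta^*)+\kappa s^2 .$$
By Lemma 4.1 and $f\ge0$, the left side exceeds $-2\ell$ except with probability $e^{-\ell}$. In that case $v^T\bar g(\theta^*)\le\kappa s+2\ell/s=2\sqrt{2\kappa\ell}$. Apply this to a $\frac12$-net of the unit sphere with at most $5^d$ points. Except with probability $5^de^{-\ell}\le\delta/3$, we obtain $\|\bar g(\theta^*)\|\le\sqrt{32\kappa\ell}$.

**Step B.2.** We next bound $w$ on a sequence of nets. For $j\ge0$ put
$$r_j=2^j\sqrt{32\ell},\qquad B_j=\{\theta\in\Theta:\|u\|\le r_j\},\qquad\epsilon_j=\frac{r_j}{80\kappa}.$$
By the usual volume argument, $B_j$ contains an $\epsilon_j$-net of itself with at most $(1+160\kappa)^d$ points. Apply Lemma 4.1 with $z=4^j\ell$ at each point of this net. By Assumption 2.2, all points of all the nets satisfy
$$w(\theta)\ge\|u\|^2-r_j^2/16,$$
except with probability $\frac\delta3\sum_{j\ge0}e^{-(4^j-1)\ell}\le\frac{2\delta}3$.

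**Step B.3.** We extend the bound to all of $\Theta$. On the event of Step B.1, for $\theta,\theta'\in B_j$,
$$|w(\theta)-w(\theta')|\le\big(\|\bar g(\theta^*)\|+2\kappa r_j\big)\|\theta-\theta'\|\le3\kappa r_j\|\theta-\theta'\|.$$
Thus $w(\theta)-\|u\|^2$ is $5\kappa r_j$-Lipschitz on $B_j$. Since $5\kappa r_j\epsilon_j=r_j^2/16$, we get $w(\theta)\ge\|u\|^2-r_j^2/8$ throughout $B_j$.

Given $\theta$, choose the least $j$ with $\theta\in B_j$. If $j=0$ then $r_j^2/8=4\ell$. Otherwise $r_j<2\|u\|$, so $r_j^2/8\le\|u\|^2/2$. In both cases (3) follows. ∎

**Proof of Theorem 5.1.** Fix $X$ in the event of Lemma 4.2, and let $u_t=\theta^*-\theta_t$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, so
$$\mathbb E[\|u_{t+1}\|^2\mid X,\theta_t]\le\|u_t\|^2-2\alpha w(\theta_t)+\alpha^2\,\mathbb E[\|g_t\|^2\mid X,\theta_t].\tag{4}$$
Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E[w(\theta_t)\mid X]\le\frac{R^2}{2\alpha T}+\frac{\alpha\sigma^2}2\le1 .$$
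By (3) and convexity, $\mathbb E[\|\bar\theta-\theta^*\|_Q^2\mid X]\le8\ell+2\le9\ell$. ∎

## Appendix C: A variance inequality without weak dependence

The argument is a discrete form of the higher-order information inequality of Bhattacharyya (1946). The main task is to bound the Gram matrix of the scores independently of $n$.

For a smooth function $F$ on the solid cube $[-1,1]^n$, let $\partial_SF$ be the mixed derivative that uses each index of $S$ once, with $\partial_\emptyset F=F$. Define
$$\|F\|_{(k)}=\sum_{|S|\le k}\ \sup_{[-1,1]^n}|\partial_SF| .$$
This norm is unchanged by sign flips of the coordinates. We use three further properties.

- **(N1)** $\|FG\|_{(k)}\le\|F\|_{(k)}\|G\|_{(k)}$. This follows from the Leibniz rule.
- **(N2)** $\|\chi_S\|_{(k)}=2^{|S|}$ for $|S|\le k$.
- **(N3)** If $|\varphi|,|\varphi'|,\dots,|\varphi^{(k)}|\le A$ on the range of $F$, then $\|\varphi(F)\|_{(k)}\le A(1+\|F\|_{(k)})^k$.

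For (N3), the chain rule gives $\partial_S\varphi(F)=\sum_\pi\varphi^{(|\pi|)}(F)\prod_{B\in\pi}\partial_BF$, where $\pi$ runs over the partitions of $S$. After summing over $S$, the partitions with $j$ blocks contribute at most $A\|F\|_{(k)}^j/j!$. Summing over $0\le j\le k$ proves the claim.

**Lemma C.1.** Let $\nu\propto e^F$ on $\{-1,1\}^n$, where $F$ is smooth on the solid cube. Suppose $\sup|\partial_iF|\le a$ and $\|\partial_iF\|_{(k)}\le b$ for all $i$. Then every multilinear polynomial $U$ satisfies
$$\sum_{1\le|S|\le k}(\mathbb E_\nu\partial_SU)^2\le C_0\operatorname{Var}_\nu(U),\qquad C_0=2^ke^{2ka}(1+4kb)^k .$$

*Proof.* **Step C.1.** We sum by parts. Let $y^Z$ be $y$ with the signs in $Z$ flipped. For $y\in\{-1,1\}^n$ define
$$\nabla_SV(y)=2^{-|S|}\sum_{Z\subseteq S}\chi_S(y^Z)V(y^Z).$$
For smooth $V$, this is the average of $\partial_SV$ as the coordinates in $S$ range over $[-1,1]^S$. Hence $|\nabla_SV|\le\sup|\partial_SV|$, and $\nabla_SU=\partial_SU$ for multilinear $U$. Put
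$$F_Z(y)=F(y^Z)-F(y),\qquad\zeta_S=\chi_S\,2^{-|S|}\sum_{Z\subseteq S}e^{F_Z}.$$
The change of variables $y\mapsto y^Z$ gives
$$\mathbb E_\nu\nabla_SV=\mathbb E_\nu[V\zeta_S].\tag{5}$$
Taking $V=1$ shows that $\mathbb E_\nu\zeta_S=0$ for nonempty $S$.

**Step C.2.** We bound the scores $\zeta_S$ on the solid cube. If $i\notin S$, then $\sup|\partial_SF_{\{i\}}|\le2\sup|\partial_S\partial_iF|$. If $i\in S$, then $\sup|\partial_SF_{\{i\}}|\le2\sup|\partial_{S\setminus\{i\}}\partial_iF|$. Thus $\|F_{\{i\}}\|_{(k)}\le4b$.

Flipping one coordinate at a time gives $|F_Z|\le2ka$ and $\|F_Z\|_{(k)}\le4kb$ for $|Z|\le k$. By (N1)–(N3), $\|\zeta_S\|_{(k)}\le C_0$ for $|S|\le k$.

**Step C.3.** We bound the Gram matrix $G_{SS'}=\mathbb E_\nu[\zeta_S\zeta_{S'}]$, indexed by the nonempty sets of size at most $k$. By (5), $G_{SS'}=\mathbb E_\nu\nabla_S\zeta_{S'}$. Therefore
$$\sum_S|G_{SS'}|\le\|\zeta_{S'}\|_{(k)}\le C_0 .$$
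Since $G$ is symmetric, its operator norm is at most $C_0$. Let $q_S=\mathbb E_\nu\partial_SU$. By (5) and the Cauchy–Schwarz inequality,
$$\|q\|^2=\operatorname{Cov}_\nu\Big(U,\sum_Sq_S\zeta_S\Big)\le\sqrt{\operatorname{Var}_\nu(U)}\,\sqrt{C_0}\,\|q\|.\qquad∎$$

## Appendix D: Proof of Theorem 5.2

We take $\Theta^+=\mathbb R^d$. Each single-site Gibbs update preserves $p_\theta$, so Assumption 2.1 holds. In Steps D.1–D.4 we consider one sample and label the variables in scan order. The constant $C_k$ depends only on $k$ and may change from line to line.

**Step D.1.** We show that Lemma C.1 applies to the tilted law of the last sweep. Fix $\theta\in\Theta$, a starting state $x$, and $t\in[0,1]$. Let $U=(\theta^*-\theta)^T\phi$, which has width at most $2\omega$. When site $j$ is updated, its local field is
$$\xi_j(y)=\sum_{S\ni j}J_S(\theta)\prod_{i\in S,\,i<j}y_i\prod_{i\in S,\,i>j}x_i .$$
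The sweep outputs $y$ with probability $\prod_je^{y_j\xi_j}/(2\cosh\xi_j)$. Hence $\nu_{x,t}\propto e^F$, where
$$F=\sum_j\big(y_j\xi_j-\log\cosh\xi_j\big)+tU,\qquad\partial_iF=\xi_i+\sum_{j>i}(y_j-\tanh\xi_j)\,\partial_i\xi_j+t\,\partial_iU .$$

The absolute values of the coefficients of $\xi_j$ sum to at most $\omega$. For $\partial_i\xi_j$ they sum to at most $\omega_{ij}=\sum_{S\supseteq\{i,j\}}|J_S(\theta)|$, and $\sum_{j\ne i}\omega_{ij}\le(k-1)\omega$. It follows that
$$\sup|\partial_iF|\le(2k+1)\omega=:a .$$
By (N2) and (N3), $\|\tanh\xi_j\|_{(k)}\le C_k(1+2^k\omega)^k$. By (N1) and (N2),
$$\|\partial_iF\|_{(k)}\le2^k\omega\Big[3+(k-1)\big(2+C_k(1+2^k\omega)^k\big)\Big]=:b .$$
Here $2ka\le6k^2\omega$, and $b$ is a polynomial in $\omega$. So Lemma C.1 holds for $\nu=\nu_{x,t}$ with $C_0\le C_ke^{7k^2\omega}$.

**Step D.2.** We recover the coefficients $U_S$ of $U$ from the numbers $q_S=\mathbb E_\nu\partial_SU$. With $\psi(B)=\mathbb E_\nu\chi_B$,
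$$q_S=\sum_{A\supseteq S}U_A\,\psi(A\setminus S).$$
Define $\psi^-(\emptyset)=1$ and $\psi^-(A)=-\sum_{B\subsetneq A}\psi^-(B)\psi(A\setminus B)$ for $A\ne\emptyset$. Since $|\psi|\le1$, induction gives $|\psi^-(A)|\le C_k$ for $|A|\le k$. By construction, $\sum_{B\subseteq A}\psi^-(B)\psi(A\setminus B)$ is $1$ for empty $A$ and $0$ otherwise. Therefore
$$U_S=\sum_{A\supseteq S}\psi^-(A\setminus S)\,q_A .$$

Now $q_A=0$ unless $A$ is contained in a member of $\mathcal M$, so this sum has at most $2^kD_S$ nonzero terms. The Cauchy–Schwarz inequality gives $U_S^2/D_S\le C_k\sum_{A\supseteq S}q_A^2$. Each $A$ with $q_A\neq0$ has at most $2^k$ subsets, so
$$\mathcal L(\theta)\le C_k\|q\|^2\le C_kC_0\operatorname{Var}_{\nu_{x,t}}(U).$$
This holds for all $x$ and $t$. Lemma 4.3 yields
$$f(\theta)\ge\mathcal L(\theta)/C_1\quad\text{on }\Theta,\qquad C_1=C_ke^{7k^2\omega}\ge1.\tag{6}$$

**Step D.3.** We bound the Lipschitz constant for an arbitrary scan order. Let $\theta,\theta'\in\mathbb R^d$ and $\Delta_S=J_S(\theta)-J_S(\theta')$. Run both chains from $x$, using the same uniform random number at each update.

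Call a disagreement at site $j$ *fresh* if it is created when the two chains agree on all other variables that share a set with $j$. Since $\tanh$ is 1-Lipschitz, a given update of $j$ creates a fresh disagreement with probability at most $\frac12\sum_{S\ni j}|\Delta_S|$.

The first disagreement is always fresh. So the outputs differ with probability at most
$$\frac{mk}2\sum_S|\Delta_S|\le\frac{mk}2\sqrt M\,\|\theta-\theta'\| .$$
Orthonormality gives $\|\phi(y)\|\le\sqrt M$ for all $y$. Hence $\bar g_x$ is $L$-Lipschitz with $L=mkM$.

**Step D.4.** We improve this bound in case (b). Measure distances in the graph that joins variables sharing a set. The run consists of at most $r=mkD$ color phases. A disagreement that is not fresh requires a disagreement at a neighbor, created in an earlier phase. So every final disagreement lies within distance $r$ of a fresh one. For $A\in\mathcal M$, a union bound gives
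$$\Big|\sum_y\chi_A(y)\big(K_\theta(x,y)-K_{\theta'}(x,y)\big)\Big|\le mk\sum_{S\in\mathcal M:\ \operatorname{dist}(S,A)\le r}|\Delta_S| .$$

The relation $\operatorname{dist}(S,A)\le r$ is symmetric, and each set is related to at most $B$ sets, where $B$ depends only on $k,D,m$. The vector of left-hand sides therefore has norm at most $mkB\|\theta-\theta'\|$. By orthonormality we may take $L=mkB$.

**Step D.5.** We apply Theorem 5.1 to the $N$ samples. Define $Q$ by $\|\theta-\theta^*\|_Q^2=N\mathcal L(\theta)/C_1$. Assumption 2.2 follows from (6) and Lemma 4.1.

Let $D_{\max}=\max_SD_S$. Then $Q\succeq NI/(C_1D_{\max})$, and the summed update is $NL$-Lipschitz. So Assumption 2.3 holds with $\kappa=C_1D_{\max}L$.

We may take $\sigma=2N\sqrt M$. We may also take $R=2\omega\sqrt n$, because on $\Theta$
$$\|\theta\|^2\le\sum_i\Big(\sum_{S\ni i}|J_S(\theta)|\Big)^2\le n\omega^2 .$$
The stated $\alpha$ and $T$ then meet the conditions of Theorem 5.1, which gives
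$$\mathbb E[\mathcal L(\bar\theta)\mid X]\le9C_1\ell/N .$$
In case (a), $\kappa\le C_1mk\,n^{2k}$, so $\ell\le C_k(1+\omega)\,d\log(2mn)+\log(1/\delta)$. In case (b), $\kappa$ is bounded in terms of $k,\omega,D,m$, and $\|\theta-\theta^*\|^2\le D\mathcal L(\theta)$. Both claims follow. ∎

## Appendix E: Proof of Proposition 5.3

We use Assouad's method. Take disjoint sets $S_1,\dots,S_d$ of size $k$, with $\phi_a=\chi_{S_a}$ and $\Theta=[-\omega,\omega]^d$. The statistics $\phi_a(X)$ are independent signs with means $\tanh\theta_a^*$.

Draw $\theta^*$ uniformly from $\{-\epsilon,\epsilon\}^d$, where $\epsilon=\min\{\omega,1/(2\sqrt N)\}$. Flipping one coordinate changes the law of the data by Kullback–Leibler divergence $2N\epsilon\tanh\epsilon\le\frac12$. By Pinsker's inequality the total variation distance is at most $\frac12$. Any estimator therefore gets the sign of each coordinate wrong with probability at least $\frac14$, and each such mistake costs at least $\epsilon^2$. Summing over the coordinates proves the bound. ∎

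## Appendix F: Proof of Theorem 5.4

**Step F.1.** We verify the conditions of Lemma 4.2 with $\Theta^+=\Theta$. For one sample and $u=\theta^*-\theta$, strong convexity of $\Lambda$ gives
$$\mathbb E_{p_\theta}\sqrt{h_\theta}=\exp\Big(\Lambda\big(\tfrac{\theta+\theta^*}2\big)-\tfrac12\Lambda(\theta)-\tfrac12\Lambda(\theta^*)\Big)\le e^{-\mu\|u\|^2/8}.$$
We use $-\log(1-z)\ge z$, then condition 2, and then $1-e^{-z}\ge z/(1+z)$:
$$f(\theta)\ge2\gamma\operatorname{Var}_{p_\theta}\big(\sqrt{h_\theta}\big)\ge2\gamma\big(1-e^{-\mu\|u\|^2/4}\big)\ge\lambda\|u\|^2 .$$
For $N$ samples, Assumptions 2.2 and 2.3 thus hold with $Q=N\lambda I$ and $\kappa=L/\lambda$. The ball required in Lemma 4.2 has Euclidean radius $\sqrt{2\ell/(NL)}\le\rho$.

**Step F.2.** We derive a one-step recursion. On the event of Lemma 4.2, for all $\theta\in\Theta$,
$$w(\theta)\ge\tfrac12N\lambda\|u\|^2-4\ell,\qquad\|\bar g_X(\theta^*)\|^2\le32NL\ell .$$
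The $N$ chains are conditionally independent, so
$$\mathbb E[\|g_t\|^2\mid X,\theta_t]\le\|\bar g_X(\theta_t)\|^2+N\tau^2\le64NL\ell+2N^2L^2\|u_t\|^2+N\tau^2 .$$
Substitute these bounds into (4) with $\alpha=\eta/N$. The choice of $\eta$ gives $2\eta L^2\le\lambda/2$, $64\eta L\le16$ and $\eta\tau^2\le1\le\ell$. Hence
$$\mathbb E[\|u_{t+1}\|^2\mid X,\theta_t]\le\Big(1-\frac{\eta\lambda}2\Big)\|u_t\|^2+\frac{25\,\eta\,\ell}N .$$
Iterating this inequality proves the theorem. ∎
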